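# On the ultimate bound of weakly damped event-based control with neuronal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant driven by the impulses of integrate-and-fire units is practically stable whenever the corresponding analogue loop is stable. For oscillatory dynamics, the known ultimate bounds grow like $1/\varepsilon$ as the analogue decay rate $\varepsilon$ tends to zero. This work asks how large the residual motion really is. We consider unconnected units with rectified linear inputs that implement a linear feedback. If each unit senses the direction in which it acts, measured in a uniformly conditioned Lyapunov metric, and if there is no leakage, we prove an ultimate bound of order $\varepsilon^{-2/3}$ in every dimension. Leakage and misalignment add explicit terms of order $1/\varepsilon$. For a planar plant with rotation speed $\omega$, controlled by four units with unit impulses, gain $b$ and leakage $\lambda$, we determine the smallest ultimate bound to leading order. As $\varepsilon\to0$ with $b,\omega$ fixed and $\lambda$ bounded, it is asymptotic to the positive root $R$ of
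$$\varepsilon R=\frac{2\lambda}{\pi}+\frac{\sqrt2\,\zeta(3/2)}{\pi^2}\sqrt{\frac{\omega^3}{bR}},$$
where $\zeta$ is the Riemann zeta function. In particular, the exponent $2/3$ is optimal.

## I. Introduction

Neuromorphic controllers act on a plant through impulses of fixed size, timed by the threshold crossings of neuronal units. Such loops were studied early on as pulse-frequency modulated systems [1], [2]. Fixed impulses cannot in general bring an unstable plant to rest, so the accuracy of the loop is measured by an ultimate bound on the state.

Several ultimate bounds are available. Petri et al. treated scalar plants with the hybrid systems formalism [3] and multivariable plants by emulation [4]. Eilers, Stapmanns, Dias and Pfister [5] combined the state and the neuronal variables into a continuous auxiliary variable, which follows the analogue dynamics up to a bounded disturbance. Eilers and Pfister [6] extended this method to emulation errors and to further nonlinear plants.

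The multivariable linear results in [4]–[6] use only the size of the disturbance. A weakly damped oscillator amplifies a resonant disturbance by the inverse of its decay rate $\varepsilon$, so these bounds are of order $1/\varepsilon$. In [5], this appears as an additional term caused by rotations, and simulations of a rotating plant suggest that the term is conservative. However, the disturbance is generated by the loop itself. This raises the question studied here: *how strongly can the neuronal units resonate with the plant that they control?*

We answer this question for the rotating plant of [5] in the limit $\varepsilon\to0$. Without leakage, the worst-case amplitude diverges, but only like $\varepsilon^{-2/3}$. We find its leading constant and its crossover to a leakage-dominated regime. The upper bound of order $\varepsilon^{-2/3}$ holds in any dimension for leak-free units with rectified linear inputs whose sensing and actuation are aligned.

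The mechanism is as follows. An aligned unit exchanges almost no excess energy with the plant while it fires rapidly. While it is silent, the exchange is a total derivative, which we absorb into the Lyapunov function. Only the moments at which the unit starts or stops firing remain. At amplitude $R$, they supply power of order $\sqrt R$, against a dissipation of $\varepsilon R^2$.

Our analysis starts from the auxiliary variable of [5], which has a precursor in [7]. The estimates adapt the classical first-derivative and stationary phase arguments for oscillatory integrals [8], and the lower bound uses a shooting argument of Ważewski type [9]. An exponent $2/3$ was obtained by López and Valani [10], through averaging, for the number of limit cycles of a smooth oscillator whose drag coefficient is periodic in the velocity. In our setting, the phases that determine the energy supply are additional states with discontinuous and unstable dynamics, and we must show that a favourable phase can persist.

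Section II introduces the control system. Section III contains the general bound (III-A) and the exact asymptotics for the rotating plant (III-B). Section IV gives two examples, and Section V discusses open points.

## II. Preliminaries

### A. Notation and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[x]_+=\max(x,0)$, and $\mathcal I=[0,1]$. For a matrix $B$ with columns $B_1,\dots,B_N$, we set $\|B\|_{\mathcal I^N}=\max_{w\in\mathcal I^N}\|Bw\|$, as in [5]. For $p,q\in\mathbb C$, let $\langle p,q\rangle=\mathrm{Re}(\bar pq)$. The sawtooth function is $\mathrm{saw}(\xi)=\xi-\lfloor\xi\rfloor-\frac12$. The symbol $\equiv$ means equality modulo $\mathbb Z$ for real numbers and modulo $\mathbb Z+i\mathbb Z$ for complex numbers. Derivatives of Lipschitz functions are understood almost everywhere.

**Definition 1 (Exact ultimate bound).** For a control system with plant state $x$, let
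$$U=\sup_{x(0)}\ \limsup_{t\to\infty}\|x(t)\|,$$
where the neuronal variables start at zero.

Every ultimate bound in the sense of [5] is at least $U$. Our upper bounds hold for arbitrary initial neuronal variables, and our lower bounds use solutions whose neuronal variables start at zero.

### B. Control loop and state dynamics

We consider the system of [5] with linear drift and rectified linear inputs. After dividing each neuronal variable by its threshold, it reads
$$\dot x=Ax+Bs,\qquad \dot v_j=-\lambda_jv_j+\gamma_j[H_j^\top x]_+-s_j,\quad j=1,\dots,N.\tag{1}$$
Here $x\in\mathbb R^n$, $v_j\in[0,1)$, $B,H\in\mathbb R^{n\times N}$, $\gamma_j>0$ and $\lambda_j\ge0$. The spike train $s_j$ has a Dirac impulse whenever $v_j$ reaches $1$. At such an event, $v_j$ is reset to $0$ and $x$ jumps by $B_j$. All variables are right-continuous.

As in [5, Theorem 6], we assume that the corresponding analogue feedback is linear:
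$$\sum_j\gamma_jB_j[H_j^\top x]_+=-Kx.$$
Let $M=A-K$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$. We call $E=B+H$ the *misalignment*. If $E=0$, each unit pushes the state back along the direction that it senses.

With $\psi_j=v_j-\frac12$, the variable $y=x+B\psi$ is a centred version of the auxiliary variable of [5]. It is continuous and satisfies
$$\dot y=Mx-B\Lambda v=My-MB\psi-B\Lambda v.\tag{2}$$
Hence $x$ is bounded on bounded intervals, events do not accumulate, and solutions exist for all $t\ge0$.

## III. Theoretical results

### A. Stability

Let $\Gamma\ge1$ be an upper bound for $\|M\|$, $\|B\|$, $\|H\|$ and all $\lambda_j$, $\gamma_j$, $1/\gamma_j$. In this subsection, constants depend only on $n$, $N$, $\Gamma$ and the length $T$ of the time window under consideration.

Set $D=1+N\Gamma^2$ and $q_j=H_j^\top y+D$, so that $q_j\ge H_j^\top x+1$. We use the Lyapunov function candidate
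$$W=\tfrac12\|y\|^2+\sum_j\psi_j\min(q_j,0)+D^2,\qquad S=\sqrt{2W}.\tag{3}$$
It satisfies $S\ge1$ and $S=\|x\|+O(1)$. Where $q_j<1$, unit $j$ has no input and does not fire. Therefore $W$ is locally Lipschitz in time.

On a window $[t_0,t_0+T]$, let
$$p_j(t)=H_j^\top e^{M(t-t_0)}y(t_0).$$
Variation of constants in (2) gives
$$H_j^\top x=p_j+O(1),\qquad q_j=p_j+O(1),\qquad \dot q_j=\dot p_j+O(1).\tag{4}$$
Moreover, $p_j$, $\dot p_j$ and $\ddot p_j$ are $O(S(t_0))$. By Lemma 9 in the Appendix, the window splits into $O(1)$ intervals on which $p_j$ is monotone.

We first show that $\psi_j$ averages out while unit $j$ fires rapidly.

**Lemma 2 (Active units).** *Let $J$ be a subinterval of the window on which $p_j$ is monotone and $p_j\ge L>0$. If $w\in C^1(J)$ and $|w|,|\dot w|\le1$, then*
$$\int_J\psi_jw\,\mathrm dt=O(1/L).$$

*Proof.* The function $\Psi=v_j(v_j-1)/2$ is bounded and continuous across resets. By (4), $\dot\Psi=\psi_j(\gamma_jp_j+O(1))$, so
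$$\psi_jw=\dot\Psi\,\frac{w}{\gamma_jp_j}+O(1/L).$$
The function $w/p_j$ is bounded by $1/L$ and has total variation at most $(T+1)/L$ on $J$. Integration by parts gives the claim. ∎

A generic bounded disturbance changes $\|y\|^2$ by $O(S)$ per unit time. For $W$, the error is only $O(\sqrt S)$ once leakage and misalignment are accounted for.

**Lemma 3 (Energy balance).** *Define*
$$G=x^\top Mx+\tfrac12\sum_j\lambda_j[H_j^\top x]_++x^\top(M^\top E\psi-E\Lambda v).$$
*Then*
$$\dot W=G-\sum_j\mathbf 1_{\{q_j>0\}}\,\psi_j(\dot q_j-\lambda_jq_j)+O(1),\tag{5}$$
*and for $t\in[t_0,t_0+T]$,*
$$W(t)-W(t_0)=\int_{t_0}^tG\,\mathrm dt'+O\big(\sqrt{S(t_0)}\big).\tag{6}$$

*Proof.* Using $y=x+B\psi$, (2) and $B=E-H$, we obtain
$$\begin{aligned}y^\top\dot y&=x^\top Mx-x^\top B\Lambda v+\psi^\top B^\top\dot y\\&=x^\top Mx+x^\top(M^\top E\psi-E\Lambda v)+\sum_j(\lambda_jv_jq_j-\psi_j\dot q_j)+O(1).\end{aligned}$$
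On $\{q_j<0\}$, we have $\dot\psi_j=-\lambda_jv_j$, so the $j$-th summand is cancelled by the derivative of $\psi_j\min(q_j,0)$. On $\{q_j=0\}$, both vanish almost everywhere. On $\{q_j>0\}$, we substitute $v_j=\psi_j+\frac12$. This proves (5).

For (6), we use (4) to replace $\dot q_j-\lambda_jq_j$ by $\dot p_j-\lambda_jp_j$ at a cost of $O(1)$. Let $L=\sqrt{S(t_0)}+C$, where $C$ bounds $|q_j-p_j|$. Then $q_j>0$ where $p_j\ge L$, and $q_j<0$ where $p_j\le-L$.

Consider an interval on which $p_j$ is monotone. By Lemma 2, the part with $p_j\ge L$ contributes $O(S(t_0)/L)$. The part with $|p_j|<L$ contributes at most $(2+\lambda_jT)L$. Both are $O(\sqrt{S(t_0)})$, and there are $O(1)$ such intervals. ∎

**Theorem 4 (Linear dynamics, multivariable state).** *Consider (1) with linear analogue feedback, and let $M+M^\top\preceq-2\varepsilon I$ for some $\varepsilon\in(0,1]$. Then every solution satisfies*
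$$\|x(t)\|\le\|x(0)\|e^{-\varepsilon t}+\frac{\ell}{\varepsilon}+\frac{C}{\varepsilon^{2/3}},\tag{7}$$
*where $C$ depends only on $n,N,\Gamma$, and*
$$\ell=\tfrac12\|H\Lambda\|_{\mathcal I^N}+\|E\Lambda\|_{\mathcal I^N}+\|M^\top E\|_{\mathcal I^N}.$$

*Proof.* Since $\psi$ is half the difference of two points of $\mathcal I^N$, we have $G\le-\varepsilon\|x\|^2+\ell\|x\|$.

Fix an integer $m\ge0$, and let $\mathcal E(t)$ be the error term in (6) on the window $[m,m+1]$. Put $Z=S-\ell/\varepsilon$. From $\dot S=(G+\dot{\mathcal E})/S$ and $S=\|x\|+O(1)$, we get
$$\dot Z\le-\varepsilon Z+O(\varepsilon+1/S)+\dot{\mathcal E}/S.$$
By (2), the ratio $S/S(m)$ is bounded above and below by positive constants on the window. By (5), $\dot S=O(S(m))$. Hence $e^{\varepsilon(t-m)}/S$ and its derivative are $O(1/S(m))$. We multiply the inequality by $e^{\varepsilon(t-m)}$ and integrate, treating the last term by parts. This yields
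$$Z(t)\le e^{-\varepsilon(t-m)}Z(m)+C_0\big(\varepsilon+S(m)^{-1/2}\big),\qquad t\in[m,m+1].\tag{8}$$

If $S(m)\ge\varepsilon^{-2/3}$, the last term is at most $2C_0\varepsilon^{1/3}$. Otherwise, $Z(m+1)\le\varepsilon^{-2/3}+2C_0$. Since $1-e^{-\varepsilon}\ge\varepsilon/2$, induction gives
$$Z(m)\le S(0)e^{-\varepsilon m}+(4C_0+1)\varepsilon^{-2/3}.$$
Together with (8) and $S=\|x\|+O(1)$, this proves (7). ∎

Alignment need not hold in the Euclidean metric. Let $\|x\|_P^2=x^\top Px$.

**Corollary 5 (Aligned units).** *Consider (1) with linear analogue feedback. Suppose that $P\succ0$ satisfies $PM+M^\top P\preceq-2\varepsilon P$ with $\varepsilon\in(0,1]$, and that $H=-PB$. Then*
$$\|x(t)\|_P\le\|x(0)\|_Pe^{-\varepsilon t}+\frac{\|P^{1/2}B\Lambda\|_{\mathcal I^N}}{2\varepsilon}+\frac C{\varepsilon^{2/3}},$$
*where $C$ depends only on $n,N,\Gamma$ and upper bounds for $\|P\|$ and $\|P^{-1}\|$.*

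*Proof.* In the coordinates $P^{1/2}x$, the matrices $B$ and $H$ become $P^{1/2}B$ and $P^{-1/2}H=-P^{1/2}B$. Theorem 4 applies with $E=0$. ∎

Any feedback $-F\,\mathrm{diag}(\gamma)F^\top Px$ has an aligned implementation, namely $B=[F,-F]$ and $H=-PB$, with the same gain for both units of a pair. This is the form of collocated damping and of linear quadratic regulators with diagonal control weight. Theorem 4 also shows that the order $\varepsilon^{-2/3}$ survives leakage and misalignment of size $O(\varepsilon^{1/3})$.

### B. Exact ultimate bound for a rotating plant

We now consider the planar system of [5, Section IV]. It has $A=\left(\begin{smallmatrix}a&\omega\\-\omega&a\end{smallmatrix}\right)$ and two opposing units on each axis, with unit impulses and thresholds $1/b$. We identify $(x_1,x_2)$ with $x_1-ix_2$, put $e_j=i^j$, and index the units modulo $4$. Then
$$\dot x=(a+i\omega)x-\sum_{j=0}^3e_js_j,\qquad \dot v_j=-\lambda v_j+b[\langle e_j,x\rangle]_+-s_j.\tag{9}$$
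Here $E=0$ and $M=-\varepsilon+i\omega$, with $\varepsilon=b-a$.

**Theorem 6 (Exact ultimate bound).** *Fix $b,\omega>0$ and $\bar\lambda\ge0$, and consider (9) with $a=b-\varepsilon$, $\varepsilon>0$. Let $R_*$ be the unique positive solution of*
$$\varepsilon R_*=\frac{2\lambda}\pi+\frac{\kappa}{\sqrt{R_*}},\qquad \kappa=\frac{\sqrt2\,\zeta(3/2)}{\pi^2}\sqrt{\frac{\omega^3}b}.\tag{10}$$
*Then $U/R_*\to1$ as $\varepsilon\to0$, uniformly in $\lambda\in[0,\bar\lambda]$. More precisely:*

1. *Every solution satisfies $\limsup_{t\to\infty}|x(t)|\le(1+o(1))R_*$.*
2. *Some solution with $v(0)=0$ satisfies $\liminf_{t\to\infty}|x(t)|\ge(1-o(1))R_*$.*

The two terms in (10) balance when $\lambda$ is of order $\varepsilon^{1/3}$. On either side of this scale,
$$U\sim\left(\frac{\sqrt2\,\zeta(3/2)}{\pi^2}\right)^{2/3}\frac{\omega}{b^{1/3}\varepsilon^{2/3}}\quad\text{if }\frac{\lambda}{\varepsilon^{1/3}}\to0,\qquad U\sim\frac{2\lambda}{\pi\varepsilon}\quad\text{if }\frac{\lambda}{\varepsilon^{1/3}}\to\infty.$$
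The first prefactor is approximately $0.519$. In particular, the exponent $2/3$ in Theorem 4 cannot be lowered.

With $V=\sum_je_jv_j=\sum_je_j\psi_j$, we have $y=x-V$ and
$$\dot y=Mx+\lambda V=My+(M+\lambda)V.\tag{11}$$

**Remark 7 (Comparison to existing results).** For (9), both [5, Theorem 6] and [6, Theorem 1] give
$$U\le\sqrt2\,\big(1+|M+\lambda|/\varepsilon\big).\tag{12}$$
No argument that treats $v$ in (11) as an arbitrary signal in $\mathcal I^4$ can improve this order. Indeed, $V=\frac12e^{i\omega t}$ would produce the amplitude $|M+\lambda|/(2\varepsilon)$. Theorem 6 shows that the units cannot sustain such a resonance when $\lambda=0$. In that case, the linear dependence on $\omega$ is real, but (12) is too large by a factor of order $\varepsilon^{-1/3}$. For fixed $\lambda>0$, the order $1/\varepsilon$ is correct, but the leading term of $U$ does not depend on $\omega$.

To prove Theorem 6, we evaluate the error in (6). From now on, constants may depend on $b,\omega,\bar\lambda$. Let
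$$\beta=\frac b\omega,\qquad\tau=\frac\pi{2\omega},\qquad Q(r)=\varepsilon r^2+\lambda r+\sqrt r.$$

By (11), $\frac{\mathrm d}{\mathrm dt}\arg y=\omega+O(1/|y|)$. While $|y|$ is large, we can therefore define successive times $T_k$ by $\arg y(T_k)=k\pi/2$, using a continuous argument. With $r_k=|y(T_k)|$, we have $T_{k+1}-T_k=\tau+O(1/r_k)$.

Unit $k$ is active roughly on $[T_{k-1},T_{k+1}]$ and is left with the *residual potential*
$$\xi_k=v_k(T_{k+1}).$$
On $[T_{k+1},T_{k+3}]$, we have $\langle e_k,y\rangle\le0$. The input of unit $k$ is then bounded, and it vanishes outside a set of length $O(1/r_k)$. Thus
$$v_k(t)\equiv\xi_k+O(\lambda+1/r_k),\qquad t\in[T_{k+1},T_{k+3}].\tag{13}$$
If $\xi_k$ is bounded away from $1$ and $r_k$ is large, the unit does not fire on this interval, and (13) holds with equality in place of $\equiv$.

The energy supplied when a unit starts or stops firing is described by
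$$f(\xi)=-\int_0^\infty\mathrm{saw}(\xi+\phi^2)\,\mathrm d\phi,\qquad h(\xi)=f(\xi)+f(-\xi).$$
By Lemma 10 in the Appendix, $f$ is continuous and $1$-periodic, and
$$h(\xi)=\frac1{2\pi}\sum_{m\ge1}\frac{\cos2\pi m\xi}{m^{3/2}}.\tag{14}$$
Consequently, $|h|\le h(0)$, $h(\xi)<h(0)$ for $\xi\notin\mathbb Z$, and $\kappa\tau=\sqrt{2/\beta}\,h(0)$.

**Lemma 8 (Energy balance over a quarter turn).** *As $\varepsilon\to0$ and $r=r_k\to\infty$, uniformly over $\lambda\in[0,\bar\lambda]$ and over solutions of (9),*
$$\begin{aligned}W(T_{k+1})-W(T_k)={}&\tau\Big(-\varepsilon r^2+\frac{2\lambda}\pi r\Big)\\&+\sqrt{\frac{2r}\beta}\,\Big(f\big(v_{k+1}(T_k)\big)+f(-\xi_k)\Big)+o(Q(r)).\end{aligned}\tag{15}$$

*Proof.* Shift time so that $T_k=0$, and integrate (5). Here
$$G=-\varepsilon|x|^2+\tfrac\lambda2\big(|\mathrm{Re}\,x|+|\mathrm{Im}\,x|\big),\qquad x=re_ke^{i\omega t}+o(r).$$
The integral of $G$ gives the first term of (15). For units $k+2$ and $k+3$, the set $\{q_j>0\}$ has length $O(1/r)$, so their terms in the sum in (5) contribute $O(1)$.

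For unit $k+1$, we have $q_{k+1}>0$ throughout and $p_{k+1}=re^{-\varepsilon t}\sin\omega t$. Write $t=\phi\sqrt{2/(b\omega r)}$ and fix $X\ge1$. Where $\phi\ge X$, the function $p_{k+1}$ is at least a constant multiple of $X\sqrt r$. By (4) and Lemma 2, this part contributes $O(\sqrt r/X+1)$.

Where $\phi\le X$, equations (4) and (9) give
$$\dot q_{k+1}-\lambda q_{k+1}=\omega r(1+o(1)),\qquad v_{k+1}(t)\equiv v_{k+1}(0)+\phi^2+o(1).$$
For any $\xi$ and small $\delta>0$, the set of $\phi\in[0,X]$ for which $\xi+\phi^2$ is within $\delta$ of an integer has length $O(X^2\sqrt\delta)$. The jumps of the sawtooth therefore do not affect the limit, and this part contributes
$$-\sqrt{2r/\beta}\,\Big(\int_0^X\mathrm{saw}\big(v_{k+1}(0)+\phi^2\big)\,\mathrm d\phi+o(1)\Big).$$
The integral defining $f$ converges uniformly. Since $X$ is arbitrary, unit $k+1$ contributes $\sqrt{2r/\beta}\,f(v_{k+1}(0))+o(\sqrt r)$.

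For unit $k$, we argue in the same way with $T_{k+1}-t=\phi\sqrt{2/(b\omega r)}$. For $\phi\le X$, we now have
$$\dot q_k-\lambda q_k=-\omega r(1+o(1)),\qquad v_k(t)\equiv\xi_k-\phi^2+o(1).$$
The sawtooth is odd almost everywhere, so the contribution is $\sqrt{2r/\beta}\,f(-\xi_k)+o(\sqrt r)$. ∎

*Proof of Theorem 6.* By (13), $v_{k+1}(T_k)\equiv\xi_{k-3}+O(\lambda+1/r)$. We may therefore replace $f(v_{k+1}(T_k))$ by $f(\xi_{k-3})$ in (15). For $\lambda\le r^{-1/4}$, this follows from the uniform continuity of $f$. For $\lambda>r^{-1/4}$, it follows from $\sqrt r=o(\lambda r)$.

Fix a large $T$. On $[t,t+T]$, we have $|y|=(1+o(1))S(t)$ as $\varepsilon\to0$ and $S(t)\to\infty$. Sum (15) over all complete quarter turns in this window except the first two. All but at most six values of $f$ combine into terms $h(\xi_k)$. By (6), the omitted parts of the window contribute $O(Q(S(t)))$, with a constant independent of $T$. Writing $S=S(t)$, we conclude that
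$$\left|\frac{W(t+T)-W(t)}T+\varepsilon S^2-\frac{2\lambda}\pi S\right|\le\kappa\sqrt S+\Big(\frac CT+o(1)\Big)Q(S),\tag{16}$$
where $C$ does not depend on $T$. Moreover, (11) implies
$$e^{-\varepsilon T}S(t)-CT\le S(t')\le S(t)+CT,\qquad t'\in[t,t+T].\tag{17}$$
Note also that $R_*\ge(\kappa/\varepsilon)^{2/3}\to\infty$. Fix $\delta\in(0,\frac14)$.

*Upper bound.* If $S\ge(1+\delta)R_*$, then (10) gives
$$\frac{2\lambda}\pi S+\kappa\sqrt S\le\frac{\varepsilon S^2}{1+\delta},$$
and hence $Q(S)=O(\varepsilon S^2)$. Choose $T$ large and then $\varepsilon$ small. By (16), $W$ decreases by at least a fixed positive amount over every window that starts with $S\ge(1+\delta)R_*$. Together with (17), this yields $\limsup S\le(1+\delta)R_*+2CT$. Since $\delta$ is arbitrary, the first claim follows.

*Lower bound.* By passing to subsequences, it suffices to treat parameter sequences along which $\lambda\varepsilon^{-1/3}$ tends to infinity or stays bounded.

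*Case 1, $\lambda\varepsilon^{-1/3}\to\infty$.* Here $R_*^{-1/2}=o(\lambda)$ and $\varepsilon R_*\sim2\lambda/\pi$. For large $T$ and small $\varepsilon$, (16) shows that $W$ increases over every window that starts with
$$(1-2\delta)R_*\le S\le(1-\delta)R_*.$$
By (17), a window that starts above this range ends above $(1-2\delta)R_*$. Every solution with $|x(0)|\ge R_*$ thus satisfies $S(mT)\ge(1-2\delta)R_*$ for all $m$. Applying (17) to the intermediate times proves the second claim.

*Case 2, $\lambda=O(\varepsilon^{1/3})$.* For every $\rho<1$ close to $1$, Lemma 11 in the Appendix provides a solution with $v(0)=0$ and $|x(t)|\ge\rho R_*-O(1)$ for all $t$. Letting $\rho\to1$ completes the proof. ∎

The difficulty in Case 2 is that the residual potentials must stay near a maximum of $h$. They obey, up to small errors, a recursion $\xi_k\equiv\beta\xi_{k-1}+\xi_{k-2}+\text{(forcing)}$, which has an expanding direction for every $\beta>0$. The Appendix selects an initial state for which this direction stays small. The slow feedback through the amplitude then keeps the energy supply in balance with the dissipation.

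## IV. Examples

First, we evaluate (10) and (12) for the values $b=1.5$ and $\omega=3$ used in [5], so that $\kappa\approx1.588$. The entries are values of the formulas and not simulation results. The quantity $R_*$ is the asymptotic value of $U$, and we do not claim that it bounds $U$ at a given $\varepsilon$.

| $\varepsilon$ | $\lambda$ | Bound (12) | $R_*$ |
|---|---|---|---|
| $10^{-3}$ | $0$ | $4244$ | $136$ |
| $10^{-3}$ | $0.2$ | $4253$ | $232$ |
| $10^{-6}$ | $0$ | $4.24\cdot10^6$ | $1.36\cdot10^4$ |
| $10^{-6}$ | $0.2$ | $4.25\cdot10^6$ | $1.32\cdot10^5$ |

Second, we show that the misalignment cannot be omitted from Theorem 4. Let $x_1\in\mathbb R$, $w\in\mathbb C$ and $z=-\varepsilon+i\pi/2$, and consider the leak-free system
$$\dot x_1=-s_1+s_2,\qquad\dot w=zw-s_1+s_2,\qquad\dot v_1=[x_1]_+-s_1,\qquad\dot v_2=[-x_1]_+-s_2.$$
In the coordinates $(x_1,\,w-x_1/(1+z))$, we have $M=\mathrm{diag}(-1,z)$. The assumptions of Theorem 4 hold for $\varepsilon\in(0,1]$, with $\Gamma$ independent of $\varepsilon$.

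Starting from $x_1=\frac12$, $w=0$ and $v=0$, the units fire alternately at the times $2,4,6,\dots$. Since $e^{2z}=-e^{-2\varepsilon}$, the impulses add up in phase:
$$|w(2m)|=\sum_{l=0}^{m-1}e^{-2\varepsilon l}\ \longrightarrow\ \frac1{1-e^{-2\varepsilon}}\ge\frac1{2\varepsilon}.$$
Units that act on a mode without sensing it can therefore produce the full resonance of order $1/\varepsilon$.

## V. Conclusion

We have quantified the resonance between integrate-and-fire units and a weakly damped linear loop. For aligned, leak-free units with rectified linear inputs, the ultimate bound is $O(\varepsilon^{-2/3})$ in every dimension. For the rotating plant, we determined the exact ultimate bound to leading order and showed that leakage becomes dominant beyond the scale $\varepsilon^{1/3}$.

Several points remain open. We have not optimised the constant in Theorem 4, and Theorem 6 gives no rate of convergence. It also does not cover fast rotation at a fixed decay rate. Finally, our results concern the worst case. For small leakage, the extremal solution is specially selected, and typical solutions may settle at a smaller amplitude.

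## Appendix

The first lemma is a standard bound on the zeros of solutions of linear differential equations.

**Lemma 9 (Intervals of monotonicity).** *A window of length $T$ splits into intervals on which $p_j$ is monotone, and their number is bounded in terms of $n,\Gamma,T$.*

*Proof.* By the Cayley–Hamilton theorem, $g=\dot p_j$ satisfies $g^{(n)}=\sum_{m<n}a_mg^{(m)}$, with $\sum_m|a_m|\le C(n,\Gamma)$. Suppose that $g$ has $n$ distinct zeros in an interval of length $d\le1$, where $Cd<1$. By Rolle's theorem, each $g^{(m)}$ with $m<n$ has a zero there. Taking suprema over the interval, we get $\sup|g^{(m)}|\le d\sup|g^{(n)}|$, and thus $\sup|g^{(n)}|\le Cd\sup|g^{(n)}|$. Hence $g$ vanishes identically. So either $p_j$ is constant, or $g$ has at most $n-1$ zeros in each interval of length $d$. ∎

**Lemma 10 (Energy profile).** *The integral defining $f$ converges uniformly in $\xi$. The function $f$ is continuous and $1$-periodic, and (14) holds.*

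*Proof.* The sawtooth has a bounded primitive. Substituting $\phi^2$ as the variable and integrating by parts shows that the integral over $\phi\ge X$ is $O(1/X)$, uniformly in $\xi$. The truncated integrals are continuous and periodic, and therefore so is $f$.

We may thus compute the Fourier coefficients of $f$ from the truncated integrals. Using
$$\mathrm{saw}(\xi)=-\sum_{m\ge1}\frac{\sin2\pi m\xi}{\pi m}\quad\text{a.e.},\qquad\int_0^\infty e^{2\pi im\phi^2}\mathrm d\phi=\frac{e^{i\pi/4}}{2\sqrt{2m}},$$
we obtain the absolutely convergent series
$$f(\xi)=\frac1{2\sqrt2\,\pi}\sum_{m\ge1}\frac{\sin(2\pi m\xi+\pi/4)}{m^{3/2}}.$$
Adding $f(-\xi)$ gives (14). ∎

**Lemma 11 (Trapped solution).** *Consider (9) along a parameter sequence with $\varepsilon\to0$ and $\lambda=O(\varepsilon^{1/3})$. Let $\rho<1$ be sufficiently close to $1$, depending on $\beta$, and let $R$ solve*
$$\varepsilon R=2\lambda/\pi+\rho\kappa R^{-1/2}.$$
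*Then $\rho R_*\le R\le R_*$. For all small $\varepsilon$, there is a solution with $v(0)=0$ and $|x(t)|=R+O(1)$, uniformly in $t\ge0$.*

*Proof.* The function $\varepsilon R-2\lambda/\pi-\rho\kappa R^{-1/2}$ is increasing in $R$, nonpositive at $\rho R_*$, and nonnegative at $R_*$. This proves the first claim. It follows that $R$ is of order $\varepsilon^{-2/3}$, that $\varepsilon R$ and $\lambda$ are $O(R^{-1/2})$, and that $Q(R)=O(\sqrt R)$.

*Step 1, constants and initial states.* Let $\mu>1$ solve $\mu-1/\mu=\beta$, so that $\mu+1/\mu=|2-i\beta|$. Set
$$\sigma_*=\frac1{1+\mu},\qquad\sigma_-=\sigma_*(1-\mu^{-2}).$$
Take $\rho$ so close to $1$ that $h(\sigma_-)<\rho h(0)$. By continuity, there is $\sigma_+\in(1/\mu,1)$ with $h(\sigma_+)>\rho h(0)$. Let $\delta=\frac12\min(\sigma_-,1-\sigma_+)$.

We will fix a small $\eta>0$, depending only on these constants, and then take $\varepsilon$ small. Put $m_2=\lfloor\beta R\rfloor$ and $m_1=\lfloor\sqrt{2m_2/\mu}\rfloor$. Consider the initial states
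$$x(0)=\frac{m_1+\alpha+im_2}\beta,\qquad v(0)=0,\qquad|\alpha|\le\alpha_0:=2\eta(\mu+1/\mu).$$
All $o(1)$ terms below are uniform in $\alpha$ and in the time index.

We have $y(0)=x(0)$, $\arg y(0)\in(0,\pi/2)$, and $\beta|y(0)|=m_2+1/\mu+o(1)$. Units $-1$ and $-2$ are initially silent. Accordingly, we set $T_{-1}=T_0=0$ and $\xi_{-2}=\xi_{-1}=0$. Then (13) applies to them as well, with an error $o(1)$.

*Step 2, slow variables.* Define
$$\sigma(t)=\frac{m_2+1}\beta+\frac12-S(t),\qquad c(t)=\frac{i\alpha}{2-i\beta}-\lambda\nu\int_0^tV\,\mathrm dt',\qquad\nu=\frac{1+b/M}{2-i\beta}.$$
Write $\sigma_k=\sigma(T_{k+1})$ and $c_k=c(T_{k+1})$. By (3),
$$S(0)^2=|y(0)|^2+\mathrm{Re}\,y(0)+\mathrm{Im}\,y(0)+O(1),$$
so $S(0)=|y(0)|+\frac12+o(1)$. Therefore
$$\sigma(0)=\frac{1-1/\mu}\beta+o(1)=\sigma_*+o(1),\qquad|c(0)|\le2\eta.$$

In Steps 2 and 3, we assume that $|y|=R+O(1)$ up to $T_{k+1}$, and that $\xi_l\le1-\delta$ for $l<k$. Step 4 verifies these assumptions inductively. By (6) and the definition of $c$, both $\sigma$ and $c$ then change by $o(1)$ per quarter turn. For $k\ge1$, Lemma 8, (13) and the equation for $R$ give the finer relation
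$$\sigma_k-\sigma_{k-1}=-\sqrt{\frac2{\beta R}}\,\Big(f(\xi_{k-3})+f(-\xi_k)-\rho h(0)+o(1)\Big).\tag{18}$$

*Step 3, recursion for the residual potentials.* Between events, $\dot V=bx-\lambda V$. At events, $V$ jumps by an element of $\mathbb Z+i\mathbb Z$. By (11), the quantity
$$V-\frac bM\,y-(2-i\beta)c$$
is therefore exactly constant modulo $\mathbb Z+i\mathbb Z$. We have $b/M=-i\beta+O(\varepsilon)$, $\varepsilon R=o(1)$ and $i\beta y(0)\equiv i\alpha$. It follows that
$$V+i\beta y\equiv(2-i\beta)c+o(1),\tag{19}$$
with an error that does not accumulate in time.

At $T_{k+1}$, we have $y=r_{k+1}e_{k+1}$, and only $q_{k-1}$ is negative. Hence (3) gives $S=r_{k+1}-\psi_{k-1}+o(1)$. Using (13), we obtain
$$\beta r_{k+1}=m_2+1+\beta(\xi_{k-1}-\sigma_k)+o(1).$$
The $e_k$-component of the left side of (19) at this time is $v_k-v_{k-2}-\beta r_{k+1}$. Thus, for $k\ge0$,
$$\xi_k\equiv\xi_{k-2}+\beta(\xi_{k-1}-\sigma_k)+\langle e_k,(2-i\beta)c_k\rangle+o(1).\tag{20}$$

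Define
$$\chi_k=\xi_k-\sigma_k-\langle e_k,c_k\rangle,\qquad u_k=\chi_k+\chi_{k-1}/\mu.$$
Since $\langle e_k,(2-i\beta)c\rangle=\langle e_k-\beta e_{k-1}-e_{k-2},c\rangle$, equation (20) becomes $\chi_k\equiv\beta\chi_{k-1}+\chi_{k-2}+o(1)$. Equivalently,
$$\chi_k\equiv\mu u_{k-1}-\chi_{k-1}/\mu+o(1).\tag{21}$$

For $k=0$, (20) gives $\xi_0\equiv-\beta\sigma_*+o(1)$. As $\beta\sigma_*=1-1/\mu$, we find $\xi_0=1/\mu+o(1)$. Using $\sigma_*(1+1/\mu)=1/\mu$, we then compute
$$u_0=-\mathrm{Re}\,\frac{(1+i/\mu)\,i\alpha}{2-i\beta}+o(1)=\frac\alpha{\mu+1/\mu}+o(1).\tag{22}$$

*Step 4, invariance while $u_k$ is small.* Let $C_1=3\mu^2/(\mu-1)\ge12$ and $C_2=9(C_1+1)$. We claim that if $|u_l|\le\eta$ for $0\le l<k$, then the following statements hold for $0\le l\le k$:

- (i) $|\chi_l+\sigma_*(-\mu)^{-l-1}|\le C_1\eta$, and $u_l=\mu u_{l-1}+o(1)$ if $l\ge1$.
- (ii) $\xi_l\in[\delta,1-\delta]$.
- (iii) $\sigma_l\in[\sigma_-,\sigma_+]$ and $|c_l|\le C_2\eta$.

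For $l=0$, they follow from the values of $\xi_0$, $\sigma(0)$ and $c(0)$. Suppose that they hold up to $l-1$, where $1\le l\le k$. By (iii) and (11), $|y|=R+O(1)$ up to $T_{l+1}$, so Steps 2 and 3 apply. Fix $k_0\ge6$ with $\mu^{5-k_0}\le\eta$.

By (21), there is a real number $\chi'\equiv\chi_l$ with
$$\chi'=\mu u_{l-1}-\chi_{l-1}/\mu+o(1).$$
It satisfies
$$|\chi'+\sigma_*(-\mu)^{-l-1}|\le3\mu\eta+C_1\eta/\mu=C_1\eta.$$
Let $\xi'=\sigma_l+\langle e_l,c_l\rangle+\chi'$, so that $\xi'\equiv\xi_l$. For $l\le k_0$, we have $\xi'=\sigma_*(1-(-\mu)^{-l-1})+O(\eta)$, and the main term lies in $[\sigma_-,1/\mu]$. For $l>k_0$, we have $\xi'=\sigma_{l-1}+O(\eta)$. The implied constants depend only on $\beta$. For small $\eta$, both cases give $\xi'\in[\delta,1-\delta]$. Hence $\xi'=\xi_l$ and $\chi'=\chi_l$, which proves (i) and (ii).

For $l\le k_0$, statement (iii) holds because $\sigma$ and $c$ have changed by only $o(1)$. Let $l>k_0$. Then $|\chi_j|\le(C_1+1)\eta$ for $l-5\le j\le l$, so both $\xi_{l-3}$ and $\xi_l$ equal $\sigma_{l-1}+O(\eta)$. Recall that $h(\sigma_-)<\rho h(0)<h(\sigma_+)$. For small $\eta$, the increment (18) is therefore positive if $\sigma_{l-1}$ is within $\eta$ of $\sigma_-$, and negative if it is within $\eta$ of $\sigma_+$. Since the increment is $o(1)$, we get $\sigma_l\in[\sigma_-,\sigma_+]$.

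It remains to bound $c_l$. On $[T_j,T_{j+1}]$, the integrals of $\psi_j$ and $\psi_{j+1}$ are $o(1)$. This follows from Lemma 2 with $w=1$ and $L=\sqrt R$, because the remaining times have length $O(R^{-1/2})$. The other two units are silent, so
$$\int_{T_j}^{T_{j+1}}V\,\mathrm dt=\tau e_{j-1}\big(\xi_{j-1}-\tfrac12\big)+\tau e_{j-2}\big(\xi_{j-2}-\tfrac12\big)+o(1).$$
Over four consecutive indices, $\sum_je_j=0$ and $\sum_je_j\langle e_j,c\rangle=2c$. Summing over $j=l-3,\dots,l$ gives
$$\left|\int_{T_{l-3}}^{T_{l+1}}V\,\mathrm dt-4\tau c_{l-4}\right|\le8\tau(C_1+1)\eta+o(1)\le\tau C_2\eta.$$
The number $\nu$ tends to $(1-i\beta)/(2-i\beta)$, which has modulus below $1$ and real part above $\frac12$. Hence $|1-4\tau\lambda\nu|\le1-\tau\lambda$ for small $\varepsilon$, and
$$|c_l|\le(1-\tau\lambda)|c_{l-4}|+\tau\lambda C_2\eta\le C_2\eta.$$
This proves the claim.

*Step 5, continuity in $\alpha$.* Fix $\varepsilon$ small, and let $\alpha$ satisfy $|u_l|\le\eta$ for $0\le l<k$. We show that $u_0,\dots,u_k$ are continuous at $\alpha$.

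Consider times up to slightly beyond $T_{k+1}$. The inequality $|\langle e_j,y\rangle|\le3$ holds only within $O(1/R)$ of a time at which unit $j$ starts or ends its active half turn. Its integrated input and leakage are $o(1)$ there. By (ii) and (13), it does not fire at such times. It cannot fire when $\langle e_j,y\rangle<-3$ either. Thus every event of unit $j$ occurs with $\langle e_j,y\rangle>3$. Near such an event, $\dot v_j\ge b-\lambda\ge b/2$, regardless of the other neuronal variables.

Let $\varphi_j$ be $v_j$ plus the number of past events of unit $j$. The pair $(y,\varphi)$ is continuous in time and has locally bounded velocity. Between events, it follows a Lipschitz vector field and depends continuously on its initial value.

Suppose that, as $\alpha'\to\alpha$, the perturbed solutions converge at all times before an event time $t_*$. Start from $t_*-d$, with $d>0$ small. By the lower bound on $\dot v_j$, each unit that fires at $t_*$ also fires exactly once in the perturbed solution within time $O(d)$, and no other unit fires. Afterwards, the two solutions have the same event counts and differ by $O(d)$. Since $d$ is arbitrary, convergence persists across $t_*$, also when events are simultaneous.

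There are finitely many events, so $(y,\varphi)$ converges uniformly. The times $T_{l+1}$ converge because $\arg y$ increases at a rate close to $\omega$. By (ii), the values $\xi_l$ converge. So do $c_l$ and $\sigma_l$, since $c$ is an integral and $W$ involves only units that are not firing. This proves the continuity of $u_0,\dots,u_k$.

*Step 6, shooting.* Let $\mathcal A_+$ be the set of $\alpha\in[-\alpha_0,\alpha_0]$ for which the sequence $(u_k)_{k\ge0}$ first leaves $[-\eta,\eta]$ above $\eta$. Define $\mathcal A_-$ likewise for a first exit below $-\eta$. These sets are disjoint, and $\pm\alpha_0\in\mathcal A_\pm$ by (22).

Let $\alpha\in\mathcal A_+$ have exit index $k$. Then $u_k>\eta$. Moreover, $u_l>-\eta$ for $0\le l<k$, because $u_l=-\eta$ would give $u_{l+1}=-\mu\eta+o(1)<-\eta$ by (i). By Step 5, these strict inequalities persist near $\alpha$. Thus $\mathcal A_+$ is relatively open, and the same holds for $\mathcal A_-$.

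Since $[-\alpha_0,\alpha_0]$ is connected, some $\alpha$ belongs to neither set. For this $\alpha$, statement (iii) holds for all $l$. Hence $|x(t)|=R+O(1)$ for all $t\ge0$. ∎

## References

[1] T. Pavlidis and E. I. Jury, "Analysis of a new class of pulse-frequency modulated feedback systems," *IEEE Transactions on Automatic Control*, vol. 10, no. 1, pp. 35–43, 1965.

[2] A. Kh. Gelig and A. N. Churilov, *Stability and Oscillations of Nonlinear Pulse-Modulated Systems*. Birkhäuser, 1998.

[3] E. Petri, K. J. A. Scheres, E. Steur, and W. P. M. H. Heemels, "Analysis of a simple neuromorphic controller for linear systems: A hybrid systems perspective," in *IEEE Conference on Decision and Control*, 2024, pp. 8578–8583.

[4] E. Petri, K. J. A. Scheres, E. Steur, and W. P. M. H. Heemels, "Emulation-based neuromorphic control for the stabilization of LTI systems," arXiv:2511.11875, 2025.

[5] L. Eilers, J. Stapmanns, C. Dias, and J.-P. Pfister, "On the stability of event-based control with neuronal dynamics," arXiv:2511.18015, 2025.

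[6] L. Eilers and J.-P. Pfister, "Stability analysis of nonlinear spiking control systems," arXiv:2612.27257, 2026.

[7] D. Thalmeier, M. Uhlmann, H. J. Kappen, and R.-M. Memmesheimer, "Learning universal computations with spikes," *PLoS Computational Biology*, vol. 12, no. 6, e1004895, 2016.

[8] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993, ch. VIII.

[9] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002, ch. X.

[10] Á. G. López and R. N. Valani, "Driven transitions between megastable quantized orbits," arXiv:2406.03906, 2024.
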